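# How Few Observers Can Locate the Source of a Diffusion?

Claude

*Autonomous unpublished manuscript*

How sparse can a set of observers be and still reveal where a diffusion began? We answer this question for the most favorable network of bounded degree. We consider one cascade, observers placed in advance, and i.i.d. nonnegative delays with finite variance and a density of bounded variation. On every connected bounded-degree network of $N$ nodes, localization with constant probability requires $\Omega(\sqrt{\ln N}/\ln\ln N)$ observers, whatever the placement and the estimator. Conversely, we construct networks of maximum degree four on which $\sqrt{\ln N}\,(\ln\ln N)^5$ observers find the exact source with constant probability, and come within a bounded number of hops of it with probability 99%. The limit of sparse observation is therefore $(\ln N)^{1/2+o(1)}$.

Arrival times are an economical way of finding an emitter. A few seismic stations fix the epicenter of an earthquake, and a few microphones fix the position of a speaker. The same is true in a network with deterministic propagation: two observers at the ends of a path identify the source, however long the path is. Rumors and infections, however, cross each link in a random time. The resulting errors accumulate along a route, but they can also be damped when many routes compete to deliver the first message. It is thus unclear whether a well-designed network could still be monitored by a handful of observers.

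Source localization has been studied both from snapshots of the network [1] and from sparse timing measurements [2]; see [3] for a survey. Pinto, Thiran, and Vetterli [2] introduced the model used here. In their simulations on 100 nodes, 90% accuracy took between 4% and 49% of the nodes as observers, depending on the topology and the placement. Spinelli, Celis, and Thiran [4] studied how the placement should depend on the variance of the delays. The result closest to ours is that of Lecomte, Ódor, and Thiran [5], who proved that a path with Gaussian delays of fixed variance needs $\Theta(N)$ observers placed in advance. We know of no diverging lower bound that holds for all bounded-degree networks, and of no such network on which fewer than $\ln N$ observers were shown to withstand a fixed level of noise. In this letter we obtain both, with matching exponents.

We begin with the model. The network is a known connected graph $\mathcal G$ with $N$ nodes and maximum degree at most $\Delta$. The source $s^*$ is uniformly distributed over the nodes and starts at an unknown time. A node that is informed for the first time forwards the message to its other neighbors, and edge $e$ delays it by $\theta_e$. The delays are i.i.d. and nonnegative, with mean $\mu$, finite variance, and a density $f$ of bounded variation. This includes exponential, uniform, and truncated Gaussian delays. Each of the $K\ge1$ observers records the sender and arrival time of every message it receives. An estimator $\hat s$ is judged by $P_{\rm loc}=\mathbf P(\hat s=s^*)$. Positive constants $c,C$ depend only on $f$ and $\Delta$ and may change from line to line, and $N$ is large.

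*Proposition 1 (Lower Bound for All Networks):* For every such network, every placement of $K$ observers, and every estimator,

$$P_{\rm loc}\le C(\ln N)^4\exp\left(-\frac{c\sqrt{\ln N}}{K}\right).\tag{1}$$

This holds even if the start time is known.

The proof is in Secs. S1–S3. In particular, $P_{\rm loc}\to0$ for any fixed number of observers, and a constant $P_{\rm loc}$ requires $K=\Omega(\sqrt{\ln N}/\ln\ln N)$. The same number is needed to come within a bounded number of hops with constant probability, since one could then guess among the nearby nodes. The degree bound cannot be dropped, because one observer at the center of a star sees where the message came from.

Intuitively, two length scales compete in (1). If the sources are within distance $D$ of the observers, the measurements can take about $D^{O(K)}$ distinguishable values. Most sources must therefore be at distance $N^{\Omega(1/K)}$. On the other hand, we show that the difference between two adjacent sources is erased once $\ln D$ is much larger than $\sqrt{\ln N}$. This second fact is a statement about fluctuations in first-passage percolation. Classical lower bounds on those fluctuations concern the planar lattice [6,7], and antichain arguments already appear in [7]. Here we need a bound on arbitrary graphs, in total variation, and jointly over all observers.

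We next show that the exponent $1/2$ is attained.

*Proposition 2 (Matching Networks):* For every $\eta\in(0,1)$ there is a constant $R=R(\eta,f)$ with the following property. For every large $N$, there is a connected network with $N$ nodes, maximum degree four, and

$$K\le\sqrt{\ln N}\,(\ln\ln N)^5\tag{2}$$

observers, on which an estimator lands within $R$ hops of $s^*$ with probability at least $1-\eta$ and has $P_{\rm loc}\ge(1-\eta)/R$. The estimator uses only the first arrival time at each observer.

The proof is in Secs. S4–S5. The network is a hierarchy of about $\sqrt{\ln N}$ levels. Each level writes about $\sqrt{\ln N}$ bits of the source's address into the lengths of its links, so that one observer can read one bit from every level. Ordinary paths would be too noisy as links. We instead use series-parallel networks resembling hierarchical lattices [8], and control their noise by extending the doubling argument of Dekking and Host [9] and Benjamini and Zeitouni [10].

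In summary, random delays raise the number of observers needed on the best bounded-degree network from two to $(\ln N)^{1/2+o(1)}$. Several questions remain. Our two bounds differ by a power of $\ln\ln N$, and the probability of exact localization in Proposition 2 is a constant that we have not tried to make large. The networks are designed for the task, and natural ones may need far more observers. Finally, our lower bound does not cover repeated cascades or adaptive placement.

# Supplemental Material

Write $M=\ln N$. A node is informed along the fastest path from the source, called the *geodesic*, which is almost surely unique. Intervals of indices contain integers only.

## S1. Chains in a Box

A *box* is a set $\prod_{i=1}^n\{1,\dots,A_i\}$, with top faces $F_i=\{x_i=A_i\}$. A *monotone chain* is a sequence of points in which each step increases one coordinate by one. For a subset $S$ of the box, $\partial S$ is the number of lattice edges of the box with exactly one end in $S$.

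*Lemma 1:* There is an absolute constant $n\ge4$ such that every $n$-dimensional box with all $A_i\ge2$ has a partition into monotone chains whose set $T$ of last points satisfies

$$|T\cap S|\le\frac1{2n}\sum_{i=1}^n|S\cap F_i|+6\,\partial S\qquad\text{for every subset }S.$$

*Proof.* Let $n=2m$, and let $A$ be the $m$th largest side. A line in direction $i$ that meets $S$ either ends in $S$ or contains a boundary edge. Counting lines in the $m$ shortest directions gives

$$\frac{|S|}{A}\le\frac1m\Big(\sum_i|S\cap F_i|+\partial S\Big).\tag{3}$$

Freeze those $m$ coordinates, and cut the other sides into pieces with lengths in $[A,2A)$. Give each resulting $m$-dimensional box $\Pi$ the symmetric chain partition of [11]. It is obtained by repeatedly splitting a product $\{0,\dots,a\}\times\{0,\dots,b\}$ into the hooks $(0,i)\to(a-i,i)\to(a-i,b)$, for $0\le i\le\min(a,b)$.

Every chain ends on the top face of the last coordinate and meets the middle layer once. There are thus at most $c_0|\Pi|/(A\sqrt m)$ chains, with $c_0$ absolute, by the standard local bound for a sum of $m$ independent uniform variables. If $S'=S\cap\Pi$ fills at least half of $\Pi$, it contains at most $2c_0|S'|/(A\sqrt m)$ last points.

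Otherwise, compute $\partial S'$ within $\Pi$, and resample the coordinates of a uniform point of $\Pi$ one at a time. The point starts in $S'$ and ends outside it with probability at least $|S'|/(2|\Pi|)$. To do so it must use a line containing a boundary edge, which has probability at most $2A\,\partial S'/|\Pi|$. Hence $|S'|\le4A\,\partial S'$. A line in the last direction that ends in $S'$ either lies in $S'$ or contains a boundary edge. So $S'$ contains at most $|S'|/A+\partial S'\le5\,\partial S'$ last points.

Sum over $\Pi$, apply (3), and take $m\ge\max(2,64c_0^2)$. ∎

In Secs. S2 and S3 we fix this $n$, and put $Q=2n$ and $\delta=N^{-10}$.

## S2. Near Ties Along One Geodesic

Fix adjacent nodes $s,s'$. Delete the edge $ss'$, and join a new node $z$ to $s$ and $s'$ by edges with fixed nonnegative delays. All bounds below are uniform in these two delays. The *height* of a node of $\mathcal G$ is its hop distance from $\{s,s'\}$.

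Choose $\theta_*$ with $\mathbf P(\theta\le\theta_*)=1/(\mathrm e\Delta)$, and call an edge of $\mathcal G$ *heavy* if its delay exceeds $\theta_*$. Let $r=\lceil25M\rceil$, and let $\Omega_0$ be the event that every path of $r$ edges in $\mathcal G-ss'$ contains a heavy edge. Counting paths gives $\mathbf P(\Omega_0^c)\le N^{-24}$.

Fix an integer $D\ge1$ and a node $u$ of height greater than $Dr$. Let $\gamma$ be the geodesic from $z$ to $u$. For $0\le m\le D$, define:

- $R_m$, the part of $\gamma$ up to its first node of height $mr$;
- $\mathcal F_m$, the σ-field of the delays of edges with both ends at height at most $mr$;
- on $\Omega_0$ and for $m\ge1$, the *marked edge* $e_m$, which is the first heavy edge among the last $r$ edges of $R_m$.

The edge $e_m$ is determined by $R_m$ and $\mathcal F_m$. It comes after $R_{m-1}$, and is not one of the edges that generate $\mathcal F_{m-1}$.

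A *detour* for two nodes $v,w$ of $\gamma$ is a $v$–$w$ path with no edge and no interior node on $\gamma$. Any competitor of $\gamma$ splits into edges of $\gamma$ and detours. So $\gamma$ is the unique geodesic exactly when each segment $\gamma[v,w]$ is faster than all its detours. We call these inequalities the *pair constraints*. A pair is *tight* if its constraint has slack less than $\delta$. Its *span* is the interval $I=\{m:e_m\in\gamma[v,w]\}$, taken to be empty outside $\Omega_0$.

Attach to each random edge a variable $y_e$ that is uniform on $(0,f(\theta_e))$. A *configuration* $(\theta_e,y_e)_e$ is then distributed by Lebesgue measure on $\{0<y_e<f(\theta_e)\text{ for all }e\}$.

Let $B$ be a block of $\ell=Q^j$ consecutive indices. The *single move* $m\in B$ adds $\delta$ to the delay of $e_m$. The *paired move* $m$ also subtracts $\delta$ from the delay of $e_{m+2\ell}$. A *chain* is a finite sequence of configurations in $\Omega_0$, all with the same geodesic and the same heavy edges, each obtained from the previous one by a move. For the disjoint families built below, the map to the next configuration is injective and piecewise a translation, so it preserves measure.

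*Lemma 2:* Let $\ell=Q^j\le D$ and $\kappa=M\exp(-cj/\sqrt M)$.

(a) With probability at least $1-C\kappa\delta D/\ell$, every tight pair has a span of fewer than $\ell$ indices.

(b) Each block $(t,t+\ell]\subseteq(0,D]$ has a family of disjoint chains of single moves that covers probability at least $1-N^{-7}$. If $\varepsilon_t$ is the probability of being last in a chain of this family, then $\sum_t\varepsilon_t\le C\kappa\delta D$.

*Proof.* Let $g(I)$ be the least $g\ge0$ with $|I|\le Q^g$, and let $\sum_I$ run over the spans of all tight pairs. Define the nonincreasing function

$$\Psi(j)=2^{-j}DM\delta+\mathbf E\sum_I|I|\,2^{-(j-g(I))_+}.$$

We will bound the number of chains by $\Psi$, and then bound long tight spans by the number of chains.

*Step 1: elementary bounds.* For $a\le b<m$,

$$\mathbf P(m\text{ lies in a tight span}\mid\mathcal F_b,R_a)\le CM\delta.\tag{4}$$

To see this, fix all delays but that of an edge $e$ outside $\mathcal F_b$. The geodesic uses $e$ exactly when $\theta_e$ is below a threshold, and it is then a fixed path. If $e$ can be marked, the threshold exceeds $\theta_*$, so $e$ is used with conditional probability at least $1/(\mathrm e\Delta)$. Tightness puts $\theta_e$ within $\delta$ of the threshold, which has conditional probability at most $C\delta$.

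For each path $R$, the probability that $R_a=R$, $e_m=e$, and $m$ lies in a tight span is therefore at most $C\delta$ times the probability that $R_a=R$ and $e$ is among the last $r$ edges of $R_m$. Summing over $e$ gives (4). Since $\int|f(x+\delta)-f(x)|\,dx\le C\delta$, the same argument bounds by $CM\delta$ the probability that a shift of $e_m$ by $\pm\delta$ violates its *edge constraints*, $\theta_e>\theta_*$ and $y_e<f(\theta_e)$.

Next, as in the isolation lemma [12],

$$\mathbf P(\text{two or more pairs are tight})\le CN^2\delta^2.\tag{5}$$

Indeed, two tight pairs give three distinct paths within $\delta$ of the optimum. Some two random edges $e,e'$ are used in three different patterns by these paths. Given all other delays, the optimal times for three patterns agree to within $\delta$ only if $(\theta_e,\theta_{e'})$ lies in a set of area $O(\delta^2)$. Now sum over $e,e'$.

We always have $\sum_I|I|\le N^3$. Thus (4) and (5) give $\Psi(0)\le CDM\delta$.

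*Step 2: building the chains.* Fix $B$ and one of the two kinds of move. Fix $\gamma$, the heavy edges, and the $y_e$, and consider a lattice $\mathbb Z^B$ of delay vectors generated by the moves and their inverses. Call a lattice point *actual* if it satisfies all edge and pair constraints. A span $I$ *involves* $m$ if move $m$ changes its constraint. For single moves this means $m\in I$. For paired moves it means that exactly one of $m,m+2\ell$ lies in $I$.

Let $B'\subseteq B$ be a block of $Q^i$ indices, and freeze the coordinates outside it. Call a point *admissible* for $B'$ if it satisfies the edge constraints of the edges moved by $B'$, and the pair constraints whose spans have at most $Q^i$ indices and involve an index of $B'$. There are finitely many such points, since $f$ vanishes at infinity. We construct disjoint monotone chains of admissible points, depending only on the frozen coordinates within distance $Q^i$ of $B'$. Admissibility has this locality, because a span of at most $\ell$ indices cannot meet both $B$ and $B+2\ell$.

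For $i=0$, take the maximal runs of admissible points. Here and at every later stage, discard runs of length one.

For a block of $Q^{i+1}$ indices, split it into $2n$ equal parts. Take every second part as a child, giving $B_1,\dots,B_n$, and freeze the other parts. By locality, the chains of one child do not depend on the coordinates of another. Products of the children's chains are therefore disjoint boxes with sides at least two. Partition each box by Lemma 1, and cut each resulting chain into maximal runs of points admissible for the parent.

Let $\varepsilon(B')$ be the probability that the configuration is last in a run of $B'$, counting the discarded runs. For a block $B'$ of $Q^i$ indices, let $\zeta(B')$ be the expected number of tight pairs whose span has more than $Q^i$ indices and involves an index of $B'$. Apply Lemma 1 with $S$ the set of actual points in a box. A boundary edge in direction $h$ has an actual end with a tight pair counted by $\zeta(B_h)$. Also, an actual point that ends a run either lies in $T$ or is followed by a boundary edge. Integrating over the lattices gives

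$$\varepsilon(B')\le\frac1{2n}\sum_{h=1}^n\varepsilon(B_h)+14\sum_{h=1}^n\zeta(B_h).\tag{6}$$

At the top, cut the chains of $B$ into runs of actual points. This adds at most $\zeta(B)$ to $\varepsilon(B)$, and produces the required family.

Step 1 gives $\varepsilon\le CM\delta$ for blocks of one index. Since $\zeta\le\Psi(0)$, (6) gives $\varepsilon\le CNM\delta$ for every block. A configuration in $\Omega_0$ is left uncovered only if it was discarded in one of at most $2N$ blocks. The uncovered probability is thus at most $N^{-7}$.

Now unroll (6). The descendants of size $Q^i$ receive total weight $O(2^{i-j})$. As $B$ is translated, a span with $|I|>Q^i$ involves a given such descendant for at most $2|I|$ translates under single moves. Under paired moves it does so for at most $6\min(|I|,Q^j)$ translates. Moreover,

$$\sum_{i\le j,\ i<g(I)}2^{i-j}\le2\cdot2^{-(j-g(I))_+}.$$

For single moves this gives

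$$\sum_t\varepsilon_t\le C\Psi(j).\tag{7}$$

For paired moves, let $\varepsilon_{j,t}$ be the probability of being last in a chain of the block $(t+\ell,t+2\ell]$, where $\ell=Q^j$ and $0\le t\le D-4\ell$. The same bound holds with $|I|$ replaced by $\min(|I|,Q^j)$. Each span now contributes a geometric series on either side of $j=g(I)$. Hence, for every $j_0\ge0$,

$$\sum_{j>j_0}\sum_t\varepsilon_{j,t}\le C\Psi(j_0).\tag{8}$$

*Step 3: long tight spans force many chains.* For $a\le b$, let $p(a,b)$ be $\mathbf P(R_a=R\mid\mathcal F_b)$ evaluated at $R=R_a$. With $\ell=Q^j$, put

$$V_{j,t}=\ln p(t+2\ell,t+3\ell)-\ln p(t,t+\ell).$$

Let $Z_{j,t}$ be the event that a tight span contains $(t,t+4\ell]$, and let $\tau=\mathbf P(Z_{j,t}\mid\mathcal F_{t+3\ell},R_{t+2\ell})$.

Consider a step along a paired chain of $(t+\ell,t+2\ell]$. It leaves $p(t,t+\ell)$ unchanged. Its only effect on $\mathcal F_{t+3\ell}$ is to slow one edge $e_m$ of $R=R_{t+2\ell}$ by $\delta$. Take any values of the delays outside $\mathcal F_{t+3\ell}$. If the geodesic starts with $R$ after the slowing, it did so before. If it started with $R$ before and $Z_{j,t}$ held, it avoids $e_m$ afterwards. So the step multiplies $p(t+2\ell,t+3\ell)$ by at most $1-\tau$, and lowers $V_{j,t}$ by at least $\tau$.

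For any $L>0$, the sum of $\tau\mathbf 1\{|V_{j,t}|\le L\}$ along a chain is therefore at most $2L+1$. On the uncovered configurations we use $\tau\le CM\delta$, from (4). Since $V_{j,t}$ is determined by $\mathcal F_{t+3\ell}$ and $R_{t+2\ell}$, we obtain

$$\mathbf P(Z_{j,t},\,|V_{j,t}|\le L)\le(2L+1)\varepsilon_{j,t}+CM\delta N^{-7}.\tag{9}$$

*Step 4: $V$ is small at most scales.* Consider the $q$ scales $j_0<j\le j_0+q$, where $Q^{j_0+2q}\le D$.

Given $\mathcal F_b$, the path $R_a$ is determined by its endpoint, so it has at most $N$ possible values. Thus all $p(a,b)$ are at least $N^{-20}$, except with probability $N^{-17}$.

For $a\le b\le b'$, we have $\mathbf E[p(a,b)/p(a,b')\mid\mathcal F_b,R_a]\le1$. The negative part $\xi$ of an increment of $b\mapsto\ln p(a,b)$ therefore satisfies $\mathbf E[\mathrm e^\xi\mid\mathcal F_b,R_a]\le2$. For each $t$, follow $\ln p(t,b)$ through those points $b=t+Q^j$ and $b=t+3Q^j$ that do not exceed $D$. There are at most $2q$ of them, and $2^{2q}\le N$. By Markov's inequality, the negative parts sum to at most $20M$ for all $t$, except with probability $N^{-18}$.

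Exclude these two exceptional events and the event in (5). They contribute at most $CN^{-14}$ to $\mathbf E\sum_I|I|$. We have

$$|V_{j,t}|\le\ln\frac{p(t,t+3\ell)}{p(t+2\ell,t+3\ell)}+\left|\ln\frac{p(t,t+3\ell)}{p(t,t+\ell)}\right|.$$

With $b=t+3\ell$ held fixed, the first terms sum over $j$ to at most $20M$, because $p(\cdot,b)$ is nonincreasing and the intervals $[b-3Q^j,b-Q^j]$ are disjoint. With $t$ held fixed, the second terms sum to at most $20M+2\cdot20M$.

Suppose the unique tight span $I$ has $g(I)\ge j_0+q+2$. Then $|I|>8Q^{j_0+q}$, so at least $q|I|/2$ pairs $(j,t)$ satisfy $(t,t+4Q^j]\subseteq I$. The sum of $|V_{j,t}|$ over these pairs is at most $80M|I|$. With $L=320M/q$, at least $q|I|/4$ of them have $|V_{j,t}|\le L$. Summing (9) and using (8),

$$\mathbf E\sum_{I:\,g(I)\ge j_0+q+2}|I|\le C\Big(\frac M{q^2}+\frac1q\Big)\Psi(j_0)+C\delta N^{-4}.$$

Every other term of $\Psi(j_0+2q)$ is at most $2^{1-q}$ times the corresponding term of $\Psi(j_0)$. Also $\Psi(j_0)\ge\delta$. Taking $q$ to be a large constant times $\sqrt M$ gives $\Psi(j_0+2q)\le\Psi(j_0)/2$.

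By iteration, $\Psi(j)\le C\kappa\delta D$. Part (a) follows because a span with $|I|\ge Q^j$ has weight at least $\ell$ in $\Psi(j)$. Part (b) follows from (7). ∎

## S3. Proof of Proposition 1

We may assume $K\le\sqrt M$, since otherwise (1) is trivial. Let the start time be zero. Let $U$ consist of the observers and their neighbors, and put $k=|U|\le(\Delta+1)K$. The measurements are determined by the times $(t_u)_{u\in U}$ at which these nodes are informed, together with the delays of the edges inside $U$.

The set $E_U$ of edges meeting $U$ has at most $k_1=\Delta(\Delta+1)K$ elements. Put $D_0=N^{1/(5k_1)}$. Call a node *near* if it is within $D_0$ hops of an observer, and *far* otherwise.

Let $P_s$ be the law of the measurements for source $s$, with density $\varphi_s$ relative to a common measure. For a far node $s$, let $s'$ be a neighbor closer to the observers. Telescoping along these choices gives

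$$NP_{\rm loc}\le\int\max_s\varphi_s\le\int\max_{s\ \rm near}\varphi_s+\sum_{s\ \rm far}d_{\rm TV}(P_s,P_{s'}).\tag{10}$$

*Near sources.* For each $e\in E_U$, reveal which end is informed first, and the sum $Y_e$ of that end's time and $\theta_e$. These data determine the measurements.

Condition on the delays outside $E_U$, and expose each remaining delay when the first end of its edge is informed. Given the past, $Y_e$ has density at most $\|f\|_\infty$. So for every source, $Y$ has joint density at most $\|f\|_\infty^{|E_U|}$.

For an observer $o$, let $Y^o$ be the vector obtained with source $o$ and zero delays on $E_U$. It depends only on the conditioned delays. For source $s$, each coordinate of $Y-Y^o$ is bounded in absolute value by the passage time from $s$ to $o$ plus $2\sum_{e\in E_U}\theta_e$. If $s$ is within $D_0$ hops of $o$, this exceeds $D_0^2$ with unconditional probability at most $3\mu/D_0$.

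For each choice of first ends, the decision regions of different sources are disjoint. Their parts in the cube of half-side $D_0^2$ around $Y^o$ thus have total volume at most $(2D_0^2)^{|E_U|}$. It follows that

$$\int\max_{s\ \rm near}\varphi_s\le K\big(4\|f\|_\infty D_0^2\big)^{k_1}+\frac{3\mu N}{D_0}\le\sqrt N+\frac{3\mu N}{D_0}.\tag{11}$$

*Far sources.* Fix a far node $s$ and condition on $\theta_0=\theta_{ss'}$. In the setting of Sec. S2, sources $s$ and $s'$ correspond to the delays $(0,\theta_0)$ and $(\theta_0,0)$ on the edges at $z$. Let $\gamma_u$ and $\gamma'_u$ be the respective geodesics to $u\in U$.

Take $D=\lfloor D_0/(2r)\rfloor$, and let $\ell=Q^j$ be the largest power of $Q$ not exceeding $D/(20k^2)$. Then $j\ge cM/K$, and Lemma 2 applies with $\kappa=M\exp(-c\sqrt M/K)$. By part (a), a given geodesic has a tight span of at least $\ell$ indices with probability at most

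$$Ck^2\kappa\delta.\tag{12}$$

We first show that the two geodesics to $u$ merge early. Move the delays at $z$ linearly from $(0,\theta_0)$ to $(\theta_0,0)$ in $\lceil4\theta_0/\delta\rceil$ steps. The geodesic is always one of two fixed paths, the best one starting with $zs$ or the best one starting with $zs'$. These coincide from their first common node $w\ne z$ onward.

If $\gamma_u\ne\gamma'_u$, the geodesic switches at some step, and the pair $(z,w)$ is tight both just before and just after it. Let $\mathcal C$ be the event that $\Omega_0$ holds and that, for every $u$, the two geodesics have merged before either reaches height $\ell r$. By (12),

$$\mathbf P(\mathcal C^c)\le Ck^3\kappa(\theta_0+\delta)+N^{-24}.\tag{13}$$

Next we choose a block in which the geodesics do not branch. Place $k^2+1$ disjoint windows of $4\ell$ indices in $(D/2,D]$. By Lemma 2(b) and averaging, each window contains a deterministic block of $\ell$ indices, with margins of at least $\ell$ on both sides, whose probabilities $\varepsilon_t$ summed over the $\gamma_u$ are at most $Ck^3\kappa\delta$.

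For each pair $u,v\in U$, note the first index $m$, if any, at which $\gamma_u$ and $\gamma_v$ have different prefixes $R_m$. Select the first window containing no such index, and let $B$ be its block. The $\gamma_u$ form a tree, so $U$ splits into classes. Geodesics in one class coincide throughout the window, and geodesics in other classes avoid their marked edges there. On $\mathcal C$, the same holds with the $\gamma'_u$ included.

Let $W_h$ be the total delay of the marked edges of class $h$ in $B$. Let $\mathcal H$ be generated by the $2k$ geodesics, the set of heavy edges, and all delays that do not occur in the $W_h$. On $\mathcal C$, the times of a node $u$ of class $h$ under the two sources are

$$t_u=\beta_u+W_h,\qquad t'_u=\beta_u+W_h+\alpha_h,$$

where $\beta_u,\alpha_h$ are $\mathcal H$-measurable and $|\alpha_h|\le\theta_0$. The shift depends only on the class, since all its geodesics, from both sources, pass through a common node. The delays inside $U$ are also $\mathcal H$-measurable. It remains to compare the conditional laws of $W$ and $W+\alpha$ given $\mathcal H$, which we do one coordinate at a time.

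Choose a representative $u$ of class $h$, and move one step along its chain for $B$. This adds $\delta$ to $W_h$. It preserves $\mathcal H$ and the other coordinates unless another geodesic changes. A geodesic that avoids the slowed edge cannot change. One that contains it shares the whole window with $\gamma_u$, which remains a geodesic. Any violated pair must then have an end outside the shared part, so its span has at least $\ell$ indices. This is covered by (12).

Summing over windows, representatives, and geodesics, the step is unavailable or changes $\mathcal H$ with total probability at most $Ck^5\kappa\delta$, among covered configurations. The step preserves measure. So this quantity bounds the expected total variation caused by a shift of $\delta$ in the covered part of the conditional law, summed over the classes. At most $\theta_0/\delta$ such shifts are needed per class, in either direction. The uncovered parts are charged once, at a total cost of at most $Ck^3N^{-7}$.

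A remainder smaller than $\delta$ is added to one marked edge. This works unless one of the $2k$ geodesics is within $\delta$ of losing an edge, or some shift of size at most $\delta$ violates a constraint $y_e<f(\theta_e)$. By a union bound over edges and the bounded variation of $f$, this has probability at most $CN^2\delta$ per class.

Adding (13) and averaging over $\theta_0$ gives $d_{\rm TV}(P_s,P_{s'})\le Ck^5\kappa$. Since $k\le C\sqrt M$, substituting this and (11) into (10) proves (1). ∎

## S4. Long Links with Little Noise

To *double* a network with designated terminals, take two disjoint copies, and replace each terminal by a new node joined to its two copies. If $X_0$ is the passage time of a two-terminal network, the time $X_{d+1}$ after $d+1$ doublings is the minimum of two independent copies of $X_d+\theta+\theta'$.

Let $v=\mathbf E\theta^2$ and $\psi_X(\lambda)=\ln\mathbf E\,\mathrm e^{-\lambda(X-\mathbf EX)}$. This function is nondecreasing for $\lambda\ge0$ and additive over independent sums. Since $\theta\ge0$, we have $\psi_\theta(\lambda)\le v\lambda^2/2$.

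*Lemma 3:* Suppose $0<\epsilon\le1/8$, $\lambda>0$, $v\lambda^2\le\epsilon/2$, and $\psi_{X_0}(\lambda)\le A$. Then, for some $1\le d\le1+2A/\epsilon$,

$$\psi_{X_d}\big((1-4\epsilon)\lambda\big)\le\ln(20/\epsilon^2),\qquad\operatorname{Var}X_d\le C\lambda^{-2}\ln^2(1/\epsilon).$$

*Proof.* Define the gain $G(d)=\mathbf EX_0+2\mu d-\mathbf EX_d$. Summing exponential moments over the $2^d$ routes and applying Jensen's inequality gives $\lambda G(d)\le A+d(1+\epsilon)\ln2$.

Put $F=(1+2\epsilon)(\ln2)/\lambda$, and choose $d_0\ge0$ to maximize $G(d)-Fd$. Since $G(0)=0$, we have $d_0\le2A/\epsilon$. Let $Z=\mathbf EX_{d_0}-X_{d_0}$. After $i$ further doublings, one can always take the route through the fastest copy. Independent copies of $Z$ therefore satisfy

$$\mathbf E\max(Z_1,\dots,Z_{2^i})\le G(d_0+i)-G(d_0)\le iF.$$

The case $i=1$ gives $\mathbf EZ_-\le\frac12\mathbf E|Z_1-Z_2|\le F$. So the positive part of the maximum has mean at most $(i+1)F$.

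For $x>0$ with $p=\mathbf P(Z>x)>0$, take $i=\lceil\log_2(1/(\epsilon p))\rceil$. The maximum exceeds $x$ with probability at least $1-\epsilon$, so $(1-\epsilon)x\le(i+1)F$. Rearranging,

$$\mathbf P(Z>x)\le(4/\epsilon)\,\mathrm e^{-(1-3\epsilon)\lambda x}.$$

With $\lambda'=(1-4\epsilon)\lambda$, integration gives $\mathbf E\,\mathrm e^{\lambda'Z}\le5/\epsilon^2$.

Take $d=d_0+1$ and $m=\mathbf EX_{d_0}+2\mu\ge\mathbf EX_d$. Then $\mathbf E\,\mathrm e^{-\lambda'(X_d-m)}\le20/\epsilon^2$. This proves the first claim and bounds $\mathbf E(X_d-m)_-^2$ as required. Finally, $\min(a,b)_+^2\le a_+b_+$ and independence give $\mathbf E(X_d-m)_+^2\le(F+2\mu)^2$. ∎

*Lemma 4:* For every large $t$ there is a two-terminal network, the *wire of order $t$*, with at most $\exp(Ct^2\ln t)$ nodes, maximum degree four, and terminals of degree two. Its passage time $X$ has mean $w_t\in[1000^t,3\cdot1000^t]$, and

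$$\operatorname{Var}X\le Ct\ln^2t,\qquad\psi_X(c/\sqrt t)\le C\ln t.$$

*Proof.* Start from one edge, with $\epsilon=1/(100t)$ and $\lambda=\sqrt{\epsilon/(2v)}$. In each round, put two copies in series, apply Lemma 3, and replace $\lambda$ by $(1-4\epsilon)\lambda$. Each round uses $O(t\ln t)$ doublings, and $\lambda$ keeps at least half its value for $11t$ rounds.

After $i$ rounds the terminals are at least $2^i$ hops apart. At most $4^h$ paths of $h$ edges start at a terminal, and each takes time at most $ch$ with probability at most $(\mathrm e\|f\|_\infty c)^h$. Taking $c$ small shows that the mean is $\Omega(2^i)$, so it reaches $1000^t$ within $11t$ rounds. Stop when it first does. The last round at most doubles the mean and adds $O(t\ln t)$. ∎

## S5. Proof of Proposition 2

*The network.* Let $t_0$ be a large constant depending on $\eta$ and $f$. The levels are $t_0,\dots,J$, with $J\to\infty$. Put

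$$b_t=t\lceil\ln t\rceil^2,\qquad t_1=\lceil\ln J\rceil,\qquad t_2=\lceil\sqrt J\ln J\rceil.$$

Let $\rho_t$ be the largest power of two not exceeding $\min(t^3,J\ln^4J)$, except that $\rho_{t_0-1}=1$. Note that $\rho_t$ is constant for $t\ge t_2$.

A *cell* of level $t_0-1$ is a single node, called a *site*. It is also the cell's only *port*, named $(0,0)$. A cell of level $t$ consists of $2^{b_t}$ cells of level $t-1$, labeled by the strings $x\in\{0,1\}^{b_t}$, together with new ports:

- *fine* ports $(a,i)$, for $0\le a\le b_{\min(t,t_1)}$ and $0\le i<\rho_t$;
- if $t>t_1$, *coarse* ports $a$, for $1\le a\le b_t$.

Each new port is fed by one port of every child cell. The fine port $(a,i)$ is fed by $(a,i\bmod\rho_{t-1})$, or by $(0,i\bmod\rho_{t-1})$ if the former does not exist. The coarse port $a$ is fed by coarse port $a$, or by coarse port $1$ if the former does not exist. At level $t_1+1$, all coarse ports are fed by $(0,0)$.

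Each feed is a *link* of four wires of order $t$ in series. The link from child $x$ gets a fifth wire if $x_a=1$ and it feeds either coarse port $a$, or a fine port $(a,i)$ with $a\ge1$ and $t\le t_1$. To bound the degrees, the links of level $t$ at a port are attached to distinct leaves of a binary tree of depth $b_t$ rooted at that port, with unused branches removed.

Above level $t_2$, the fine ports with a given name, with their trees and links, form a separate subnetwork. Its terminals are its ports of levels $t_2$ and $J$. The time $X_0$ along an upward route through it has the same law from every lower terminal. By Lemma 4, $\psi_{X_0}(c/\sqrt J)\le CJ\ln^2J$. Apply Lemma 3 with $\epsilon=1/8$, and double each of these subnetworks the resulting number $d\le CJ\ln^2J$ of times. The fastest upward route then has variance at most $CJ$. We call the ports above level $t_2$ in these subnetworks *doubled*.

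The observers are the ports of the top cell, using the new top terminal of each doubled subnetwork. All degrees are at most four.

Since $d\le Ct^2$ for $t>t_2$, level $t$ adds at most $\exp(Ct^2\ln t)$ nodes per cell of level $t-1$. For $t\ge2t_0$, such a cell contains at least $\exp(ct^2\ln^2t)$ sites. Summing over $t$, the network has at most $C'$ nodes per site, where $C'$ depends on $t_0$ and $f$ but not on $J$.

*The information travels straight up.* Let the diffusion start at any site. Call a route *direct* if it crosses exactly one link of each level up to its destination. The following events all hold with probability at least $1-\eta/4$, once $t_0$ and then $J$ are large.

1. For every $t$, each link of level $t$ in the source's cell of level $t$ takes time at least $3w_t$. There are at most $\exp(Ct^2)$ such links, and each fails with probability at most $t^C\exp(-cw_t/\sqrt t)$.
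2. For every $t$, each port of that cell that is not doubled is reached in time less than $6w_t$. There are at most $t^5$ such ports. Their direct routes have mean at most $5.1w_t$ and variance at most $Ct^3$, so Chebyshev's inequality applies.
3. Every wire of order $t>t_2$ in the network takes time at least $w_t-J^4$. There are at most $\exp(CJ^2\ln^2J)$ wires, and each fails with probability at most $J^C\exp(-cJ^{7/2})$.
4. Every fine observer is reached by time $4\sum_{t>t_2}w_t+7w_{t_2}$. This follows from Chebyshev's inequality along one fixed direct route.

Suppose the geodesic to an observer is not direct, and let $t$ be the highest level at which it crosses two or more links. It crosses them inside the source's cell of level $t$, before reaching a port of that cell. If $t\le t_2$ or the observer is coarse, this port is not doubled, and events 1 and 2 give a contradiction. Otherwise, event 3 shows that the geodesic takes time at least $4\sum_{h>t_2}w_h+3w_t$, which contradicts event 4.

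So on these events, every observer is informed by its fastest direct route. We analyze the times of those routes without conditioning on the events.

*Reading the address.* Let $x^{(t)}$ be the label of the child containing the source at level $t$. Let $S_a$ be the average time at the fine observers $(a,i)$.

For $t\le t_2$, the level-$t$ part of one route has variance $O(b_t)$. Each of its edges or wires is shared by at most a fraction $1/\rho_{t-1}$ of the averaged routes. Above level $t_2$ the routes are independent. Hence

$$\operatorname{Var}S_a\le C\sum_{t=t_0}^{t_2}\frac{b_t}{\rho_{t-1}}+\frac{CJ}{\rho_{t_2}}\le Cb_{t_0},$$

where we used $\sum_tb_t/t^3<\infty$ and $\sum_{t\le t_2}b_t\le CJ\ln^4J$.

If the index $a\ge1$ first appears at level $t(a)$, then

$$\mathbf E(S_a-S_0)=\sum_{t=t(a)}^{t_1}x_a^{(t)}w_t.$$

The unknown start time cancels. Since $w_{t+1}\ge300w_t$, different bit strings give means at least $w_{t(a)}/2$ apart. Rounding $S_a-S_0$ to the nearest such mean recovers all labels up to level $t_1$. The total error probability is at most $Cb_{t_0}\sum_{t\ge t_0}b_t/w_t^2$, which is below $\eta/8$ for large $t_0$.

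For a coarse observer, subtract $S_0$ from its time. The mean is a known constant plus the sum of $w_t$ over the levels $t>t_1$ at which its route has a fifth wire. The variance is at most $CJ^3$, while the possible means are at least $w_{t_1+1}/2\ge J^6$ apart. Rounding succeeds for all $b_J$ coarse observers with probability $1-o(1)$, and recovers the remaining labels. Every site is thus identified with probability at least $1-\eta/2$.

*Completing the network.* Given $N$, choose $J$ and keep only some children of the top cell, so that the number of sites lies between $\eta N/(4C')$ and $\eta N/(2C')$. Removing children affects none of the bounds above. This uses at most $\eta N/2$ nodes. Divide the remaining nodes evenly into paths, one hanging from each site. Each path has at most $R=\lceil4C'/\eta\rceil$ nodes.

The source lies on one of these paths with probability at least $1-\eta/2$. The observers then see a diffusion from its site with a later start time. The estimator decodes the site and returns a uniformly random node of the attached path. It is within $R$ hops of the source with probability at least $1-\eta$, and exact with probability at least $(1-\eta)/R$.

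Finally, $\ln N=\Theta(J^2\ln^2J)$, so

$$K=(b_{t_1}+1)\rho_J+b_J=O\big(J\ln^5J\,(\ln\ln J)^2\big)\le\sqrt{\ln N}\,(\ln\ln N)^5$$

for large $N$, which proves (2). ∎
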